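# The Possible Moderate-Deviations Speeds of Lossy Source Coding for Discrete Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known moderate-deviations (MD) theorems for lossy source coding assume positive dispersion and have speed $n\epsilon_n^2$, where $\epsilon_n$ is the excess rate. We drop this assumption for finite-alphabet memoryless sources, with a finite normalized distortion measure and $0<D<D_{\max}$. Unless the source locally maximizes the rate-distortion function, Marton's exponent grows like the excess rate to the power $2/k$, and $k$ is always an *integer*. Positive dispersion is the case $k=1$. Every $k\ge2$ occurs, already for squared error on a finite set of points. We then consider rates $R(D)+\frac{\log n}{2n}+\epsilon_n$ with $\epsilon_n\to0$ and $n\epsilon_n^{2/k}\to\infty$. The MD law predicted by Marton's exponent, which has speed $n\epsilon_n^{2/k}$, always holds if $k\le2$. If $k\ge3$, it holds exactly when $n\epsilon_n/\log n\to\infty$.

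## I. Introduction

A discrete memoryless source (DMS) $P$ can be reproduced within distortion $D$ at any rate above $R(P,D)$. At a fixed larger rate, the excess distortion probability decays with Marton's exponent [1]. At a fixed excess distortion probability, the rate penalty is governed by the dispersion $V(P,D)$ [2], [3]. Tan [4] recently showed that the next term in the logarithm of the code size is $\frac12\log n+O(1)$, also when the dispersion is zero.

The MD regime lies between these two. Following the channel coding work of Altuğ and Wagner [5], Tan [6] proved that the least excess distortion probability $e_n^*$ at rate $R(P,D)+\epsilon_n$ obeys
$$\lim_{n\to\infty}\frac{\log e_n^*}{n\epsilon_n^2}=-\frac1{2V(P,D)}.\tag{1}$$
He assumed that $V(P,D)>0$, that $R(\cdot,D)$ is twice differentiable, and that $\epsilon_n\to0$ with $n\epsilon_n^2/\log n\to\infty$. The later MD results known to us, such as [7], also require positive dispersion.

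Sources of zero dispersion are the critical points of $Q\mapsto R(Q,D)$, and they are exceptional [8]. If this function were concave, they would all be global maximizers, at which Marton's exponent jumps to infinity [2]. However, Ahlswede [9] showed that it is not concave. It can therefore have saddle points, and it need not be smooth at them.

In this paper we determine how far (1) extends, for finite alphabets and $0<D<D_{\max}$. Every source that is not a local maximizer has an integer *order* $k$, and its MD speed is the $k$-th entry of the list
$$n\epsilon_n^2,\qquad n\epsilon_n,\qquad n\epsilon_n^{2/3},\qquad n\epsilon_n^{1/2},\qquad\dots\tag{2}$$
No smoothness or uniqueness of the test channel is assumed. We construct a source of each order $k\ge2$. We also find the exact range of $\epsilon_n$ on which the MD law holds, with $\epsilon_n$ measured from $R(P,D)+\frac{\log n}{2n}$. A logarithmic restriction is unnecessary for $k\le2$, and a new converse shows that it is necessary for $k\ge3$. The case $k=1$ is essentially known and is included for completeness.

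Several ingredients come from earlier work. The clusters in our examples are modeled on those of [9]. Jitsumatsu [10] gave a parametric formula for the inverse of Marton's exponent in order to compute it; we study its order of vanishing. The integrality proof uses linear programming with a small parameter, as in Jeroslow [11]. Our estimates for a single distortion ball are standard [3], [4], [12]. The converse for $k\ge3$ averages over a curve of sources, in the spirit of Rissanen's lower bound for universal coding [13].

## II. System Model and Basic Definitions

The following assumptions hold throughout. The alphabets $\mathcal X$ and $\hat{\mathcal X}$ are finite, $m:=|\mathcal X|$, and $P$ has full support. The distortion measure $d$ is finite and normalized so that $\min_y d(x,y)=0$ for each $x$. Finally,
$$0<D<D_{\max}:=\min_y\mathbb E_P\,d(X,y),$$
so that $R:=R(P,D)>0$. Logarithms are natural, and $c,C$ denote positive constants that may change from line to line.

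Put $\eta(x,y):=D-d(x,y)$ and $\mathcal B(y^n):=\{x^n:\sum_i\eta(x_i,y_i)\ge0\}$. The type of $x^n$ is $P_{x^n}$.

**Definition 1.** A *code* is a set $\mathcal C\subset\hat{\mathcal X}^n$, and its *rate* is $\frac1n\log|\mathcal C|$. Its *excess distortion probability* is $P^n(\mathcal E)$, where $\mathcal E$ is the complement of $\bigcup_{y^n\in\mathcal C}\mathcal B(y^n)$. The least size of a code with $P^n(\mathcal E)\le\varepsilon$ is $M^*(n,\varepsilon)$.

We use the norm $\|v\|^2:=\frac12\sum_xv(x)^2/P(x)$, for which $\mathrm{KL}(Q\|p)=(1+o(1))\|Q-p\|^2$ as $Q,p\to P$. Define
$$\rho(r):=\max_{\|Q-P\|\le r}R(Q,D)-R,\qquad F(\delta):=\min_{Q:\,R(Q,D)\ge R+\delta}\mathrm{KL}(Q\|P).$$
Thus $F(\delta)$ is Marton's exponent at rate $R+\delta$.

We need two classical facts about a source $Q$ of full support [14, Sec. 9.4]; see also [4, Lemma 2].

**(D1)** $R(Q,D)$ is the maximum of $\sum_xQ(x)\log\frac{u(x)}{Q(x)}$ over $\lambda\ge0$ and $u\ge0$ such that $\sum_xu(x)e^{\lambda\eta(x,y)}\le1$ for all $y$. Writing $u$ as a multiple of a distribution $p$ gives
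$$R(Q,D)=\max_{\lambda\ge0,\;p}\big[g(\lambda,p)-\mathrm{KL}(Q\|p)\big],\qquad g(\lambda,p):=-\log\max_y\mathbb E_p\,e^{\lambda\eta(X,y)}.\tag{3}$$

**(D2)** If $R(Q,D)>0$, there are $\lambda_Q>0$, a distribution $q_Q$ and a function $j_Q$ such that
$$W_Q(y|x)=q_Q(y)\,e^{j_Q(x)+\lambda_Q\eta(x,y)}$$
is an optimal test channel with mean distortion $D$. The pair $(\lambda_Q,Qe^{j_Q})$ attains the maximum in (D1). In particular, $\mathbb E_Qj_Q=R(Q,D)$.

For $Q=P$ we write $\lambda^*,q^*,j,W$. The *dispersion* is $V:=\mathrm{Var}_P\,j(X)$. Using the pair in (D2) for another source $Q'$ gives
$$R(Q',D)\ge\mathbb E_{Q'}j_Q-\mathrm{KL}(Q'\|Q).\tag{4}$$
Since $g(\lambda,p)\le\log m-\lambda D$, we have $g<0$ for $\lambda>\bar\lambda:=(\log m)/D$.

By (4), there is a closed ball $\mathcal U$ around $P$ on which $Q\ge P/2$ and $R(Q,D)\ge R/2$. For $Q\in\mathcal U$,
$$c\le\lambda_Q\le\bar\lambda,\qquad\max_x\mathrm{Var}_{W_Q(\cdot|x)}\,\eta(x,Y)\ge c.\tag{5}$$
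The lower bound on $\lambda_Q$ follows from $j_Q\le\lambda_Q\max d$. If the variance bound failed, a limit of the channels $W_Q$ would have identical rows, contradicting $I(Q,W_Q)\ge R/2$.

We use the Berry–Esseen theorem in the following form. If a sum of independent, uniformly bounded variables has variance $\Sigma^2$, then its distribution function is within $C/\Sigma$ of the Gaussian one with the same mean and variance.

## III. Discrete Memoryless Sources (DMS)

The first result describes every way in which Marton's exponent can leave zero.

**Theorem 1.** *Under the assumptions of Section II, suppose that $P$ is not a local maximizer of $R(\cdot,D)$. Then there are an integer $1\le k\le(m+2)!$ and a constant $a>0$ such that*
$$\rho(r)\sim ar^k\quad(r\downarrow0),\qquad F(\delta)\sim(\delta/a)^{2/k}\quad(\delta\downarrow0).$$
*Moreover, $k=1$ if and only if $V>0$, and in that case $a=\sqrt{2V}$.*

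We call $k$ the *order* of the source. It has the following operational meaning.

**Theorem 2.** *Let $P$, $k$ and $a$ be as in Theorem 1. Let $\epsilon_n>0$ satisfy $\epsilon_n\to0$ and $n\epsilon_n^{2/k}\to\infty$. Let $e_n^*$ be the least excess distortion probability of a code of rate at most $R+\frac{\log n}{2n}+\epsilon_n$. If $k\le2$, then*
$$\lim_{n\to\infty}\frac{\log e_n^*}{n\epsilon_n^{2/k}}=-a^{-2/k}.\tag{6}$$
*If $k\ge3$, then (6) holds if and only if $n\epsilon_n/\log n\to\infty$.*

For $k=1$ the shift $\frac{\log n}{2n}$ is $o(\epsilon_n)$, and (6) reduces to (1). Theorem 2 will follow from bounds on
$$\Delta_n(L):=\log M^*(n,e^{-L})-nR-\tfrac12\log n.$$

**Theorem 3.** *Let $P$, $k$ and $a$ be as in Theorem 1. If $L=L_n\to\infty$ and $L/n\to0$, then*
$$(1-o(1))\Big[an\Big(\frac Ln\Big)^{k/2}+\frac12\log L\Big]\le\Delta_n(L)\le(1+o(1))\Big[an\Big(\frac Ln\Big)^{k/2}+\frac{m+1}2\log L\Big].$$

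The failure of (6) can be large. Let $k\ge3$ and $n\epsilon_n=\nu\log n$ with $0<\nu<\frac12-\frac1k$. The lower bound gives $-\log e_n^*\le n^{2\nu+o(1)}$, which is smaller than $n\epsilon_n^{2/k}$ by a power of $n$.

We begin with an inequality used throughout. Let $\lambda=\lambda^*+t\in[0,\bar\lambda]$ and $\kappa_x(t):=\log\sum_yW(y|x)e^{t\eta(x,y)}$. Averaging over $y\sim q^*$ gives
$$e^{-g(\lambda,p)}\ge\mathbb E_p\,e^{-j(X)+\kappa_X(t)}.$$
The function $\mathbb E_P\kappa_X(t)$ vanishes at $0$ together with its derivative. Its second derivative is positive by (5), so it is at least $ct^2$ on this range of $t$. Jensen's inequality now yields, for all distributions $p$ and $Q$,
$$g(\lambda^*+t,p)-\mathrm{KL}(Q\|p)\le\mathbb E_Q[j(X)-\kappa_X(t)]\le\mathbb E_Qj+C|t|\,\|Q-P\|-ct^2.\tag{7}$$
Combining this with (3) and (4), for $Q\in\mathcal U$,
$$|R(Q,D)-\mathbb E_Qj|\le C\|Q-P\|^2.\tag{8}$$
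Hence $j$ is the gradient of $R(\cdot,D)$ at $P$, and $V$ is the dispersion of [2], [6].

When $V=0$, we have $j\equiv R$. In this case define
$$\sigma(t,p):=1-e^{R-g(\lambda^*+t,p)},\qquad\gamma(r):=\max\{\sigma(t,p):t\ge-\lambda^*,\ \|p-P\|\le r\}.$$
The function $\sigma(t,\cdot)$ is a minimum of finitely many affine functions of $p$. Also, $\sigma\le g-R$ and $\sigma(0,P)=0$. Taking $Q=p$ in (7) shows that
$$\sigma(t,p)\ge0\quad\Longrightarrow\quad|t|\le C\|p-P\|\ \text{ and }\ \sigma(t,p)\le C|t|\,\|p-P\|.\tag{9}$$
The integer $k$ comes from the next lemma, which is proved in Appendix A.

**Lemma 4.** *Suppose that $V=0$ and $\gamma(r)>0$ for all $r>0$. Then $\gamma(r)\sim br^k$ for some $b>0$ and some integer $2\le k\le(m+2)!$. Furthermore, there are a sign $\omega\in\{\pm1\}$, a vector $v\ne0$, and distributions $p_t$ and numbers $s(t)$ analytic at $t=0$, such that for small $t\ge0$,*
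$$p_t=P+tv+O(t^2),\qquad s(t)=b\|v\|^kt^k+O(t^{k+1}),\qquad g(\lambda^*+\omega t,p_t)\ge R+s(t).\tag{10}$$

*Proof of Theorem 1.* The claim for $F$ follows from that for $\rho$, because $\mathrm{KL}(Q\|P)\sim\|Q-P\|^2$. If $V>0$, then (8) and the Cauchy–Schwarz inequality, with its equality case, give $\rho(r)=\sqrt{2V}\,r+O(r^2)$.

Let $V=0$, so that $\rho(r)=O(r^2)$ by (8). Let $Q^{(r)}$ attain $\rho(r)$, and let $(\lambda^{(r)},p^{(r)})$ attain (3) for $Q^{(r)}$.

We claim that $p^{(r)}\to P$ as $r\downarrow0$. Since $\mathrm{KL}(Q^{(r)}\|p^{(r)})\le\log m$, any limit point $(\lambda',p')$ has $p'$ of full support, and $g(\lambda',p')-\mathrm{KL}(P\|p')=R$. By (3) and (8),
$$\mathrm{KL}(P\|p')-\mathrm{KL}(Q\|p')\le R(Q,D)-R\le C\|Q-P\|^2\qquad(Q\in\mathcal U).$$
So $P$ is a critical point of $\mathrm{KL}(\cdot\|p')$, which forces $p'=P$.

With $w:=\|p^{(r)}-P\|\to0$, we obtain
$$0\le\rho(r)\le(1+o(1))\,\gamma(w)-(1-o(1))\,(w-r)_+^2.\tag{11}$$
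If $\gamma$ vanished near $0$, then $P$ would be a local maximizer. Hence Lemma 4 applies.

Suppose $k\ge3$. Then (11) gives $(w-r)_+=O(w^{3/2})$, so $w\le(1+o(1))r$ and $\rho(r)\le(b+o(1))r^k$. The matching bound follows from $R(p_t,D)\ge R+s(t)$. Thus $a=b$.

Suppose $k=2$, and fix $\theta\ge1$. In (3), take $p=p_t$ with $\|p_t-P\|=\theta r$, and take $Q=P+(p_t-P)/\theta$. This gives
$$\liminf_{r\downarrow0}\rho(r)/r^2\ge b\theta^2-(\theta-1)^2.$$
The left side is finite, so $b<1$. The right side then has maximum $b/(1-b)$. Maximizing (11) over $w$ gives the same upper bound. Thus $a=b/(1-b)$. ∎

*Proof of Theorem 3.* Put $r_n:=\sqrt{L/n}$ and fix $\zeta\in(0,\frac13)$. In each bound below, we let $n\to\infty$ and then $\zeta\downarrow0$.

**Direct part.** Let $Q\in\mathcal U$, and let $x^n$ have type $Q'$ with $\|Q'-Q\|\le n^{-1/2}$. Under $W_Q^n(\cdot|x^n)$, the sum $S=\sum_i\eta(x_i,Y_i)$ has mean $O(\sqrt n)$. By (5), its variance is of order $n$. By the Berry–Esseen theorem, $\Pr(0\le S\le K)\ge c/\sqrt n$ for a large constant $K$ and all large $n$. Changing measure to $q_Q^n$ and then using (4),
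$$q_Q^n\{y^n:x^n\in\mathcal B(y^n)\}\ge\frac c{\sqrt n}\,e^{-n\mathbb E_{Q'}j_Q}\ge\frac c{\sqrt n}\,e^{-nR(Q',D)}.\tag{12}$$

Take an $n^{-1/2}$-net of the ball $\|Q-P\|\le(1+\zeta)r_n$ with at most $CL^{(m-1)/2}$ points. For each net point $Q$, draw
$$\big\lceil CL\sqrt n\,\exp\{nR+n\rho((1+\zeta)r_n)\}\big\rceil$$
independent words from $q_Q^n$. For large $C$, (12) shows that a sequence whose type lies in the ball is left uncovered with probability at most $e^{-2L}$.

The MD principle for i.i.d. bounded vectors [15, Theorem 3.7.1] gives
$$\Pr\big(\|P_{X^n}-P\|>(1+\zeta)r_n\big)=\exp\{-((1+\zeta)^2+o(1))L\}.$$
So for large $n$, some realization of the code has excess distortion probability at most $e^{-L}$. Therefore
$$\Delta_n(L)\le n\rho((1+\zeta)r_n)+\tfrac{m+1}2\log L+O(1),$$
and Theorem 1 gives the upper bound.

**Converse.** Let $\mathcal C$ satisfy $P^n(\mathcal E)\le e^{-L}$, and let $\|Q-P\|\le(1-\zeta)r_n$. Under $Q^n$, the variable $\log(Q^n/P^n)$ has mean at most $((1-\zeta)^2+o(1))L$ and variance $O(L)$. By Chebyshev's inequality, uniformly over such $Q$,
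$$Q^n(\mathcal E)\le e^{(1-\zeta)L}P^n(\mathcal E)+Q^n\Big(\log\frac{Q^n}{P^n}>(1-\zeta)L\Big)\longrightarrow0.\tag{13}$$

Next, let $u$ and $\lambda$ range over compact subsets of $(0,\infty)^{\mathcal X}$ and $(0,\infty)$. For every $y^n$, the product measure $u^n$ satisfies
$$u^n(\mathcal B(y^n))\le\frac C{\sqrt n}\prod_{i=1}^n\sum_xu(x)e^{\lambda\eta(x,y_i)}.\tag{14}$$
To see this, draw independent $X_i$ with laws proportional to $u(x)e^{\lambda\eta(x,y_i)}$, and put $S=\sum_i\eta(X_i,y_i)$. The left side of (14) equals the product times $\mathbb E[e^{-\lambda S}1\{S\ge0\}]$. A constant column $d(\cdot,y)$ has value at least $D_{\max}$. So if the ball is nonempty, at least $(1-D/D_{\max})n$ of the columns $d(\cdot,y_i)$ are nonconstant, and $\mathrm{Var}\,S\ge cn$. By the Berry–Esseen theorem, every unit interval has probability at most $C/\sqrt n$. Summing over these intervals proves (14).

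*Case $k\le2$.* Let $Q$ attain $\rho((1-\zeta)r_n)$, and put
$$\mathcal J:=\Big\{x^n:\sum_ij_Q(x_i)\ge nR(Q,D)\Big\}.$$
Either $j_Q$ is constant, or its standardization is bounded by $(\min_xQ(x))^{-1/2}$. In both cases $Q^n(\mathcal J)\ge\frac13$ for large $n$, so (13) gives $Q^n(\mathcal J\setminus\mathcal E)\ge\frac14$. By (14) with $u=Qe^{j_Q}$ and $\lambda=\lambda_Q$,
$$Q^n(\mathcal B(y^n)\cap\mathcal J)\le Cn^{-1/2}e^{-nR(Q,D)}.$$
Hence $\Delta_n(L)\ge n\rho((1-\zeta)r_n)-O(1)$. This suffices, because $nr_n^k\ge L$ makes the term $\log L$ negligible.

*Case $k\ge3$.* Here the code must serve all the sources $p_t$ of Lemma 4 up to distance about $r_n$ from $P$. The next lemma says that one word is useful only on a range of $t$ of length about $n^{-1/2}$. It is proved in Appendix B.

**Lemma 5.** *Let $k\ge3$ in Lemma 4. Let $\delta_n\to0$ be positive, and put $\mathcal T_n:=\{x^n:\|P_{x^n}-P\|\le\delta_n\}$. Then*
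$$\max_{y^n}\int_0^{\delta_n}e^{n(R+s(t))}\,p_t^n(\mathcal B(y^n)\cap\mathcal T_n)\,dt=O(1/n).$$

Take $\delta_n=\sqrt{r_n}$ and
$$I_n:=\{t:(1-3\zeta)r_n\le t\|v\|\le(1-2\zeta)r_n\}\subset[0,\delta_n].$$
Uniformly on $I_n$, we have $p_t^n(\mathcal T_n)\to1$ and, by (13), $p_t^n(\mathcal E)\to0$. So for large $n$,
$$\sum_{y^n\in\mathcal C}p_t^n(\mathcal B(y^n)\cap\mathcal T_n)\ge\tfrac12\qquad(t\in I_n).$$
Multiply by $e^{n(R+s(t))}$ and integrate over $I_n$. Lemma 5 gives
$$|\mathcal C|\ge c\,n|I_n|\exp\{nR+n\min_{I_n}s\}.$$
Since $n|I_n|=\zeta\sqrt{nL}/\|v\|$ and $b=a$, we conclude that
$$\Delta_n(L)\ge(a-o(1))(1-3\zeta)^k\,nr_n^k+\tfrac12\log L-O(1).\qquad∎$$

*Proof of Theorem 2.* Put $\ell_n:=n(\epsilon_n/a)^{2/k}$, so that (6) reads $-\log e_n^*\sim\ell_n$. We have $e_n^*\le e^{-L}$ if and only if $\Delta_n(L)\le n\epsilon_n$. For $L=\theta\ell_n$ with $\theta>0$ fixed, the first term in Theorem 3 equals $\theta^{k/2}n\epsilon_n$.

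If $\log\ell_n=o(n\epsilon_n)$, then $\Delta_n(\theta\ell_n)\sim\theta^{k/2}n\epsilon_n$ for every $\theta$, and (6) follows.

Otherwise, $\log\ell_n\ge c\,n\epsilon_n$ along a subsequence. Choose $\theta<1$ with $\theta^{k/2}+c/2>1$. Along this subsequence, eventually $\Delta_n(\theta\ell_n)>n\epsilon_n$. Hence $-\log e_n^*<\theta\ell_n$, and (6) fails.

So (6) is equivalent to $\log\ell_n=o(n\epsilon_n)$. For $k\le2$ this holds because $\ell_n=O(n\epsilon_n)$. For $k\ge3$ it follows from $n\epsilon_n/\log n\to\infty$, since $\ell_n=o(n)$. Conversely, it forces $n\epsilon_n\to\infty$, hence $\ell_n\ge n^{1-2/k}$ eventually, and hence $\log n=o(n\epsilon_n)$. ∎

Local maximizers are excluded for a reason. For such a source, run the direct part with a ball of small fixed radius and with $L=n$. This yields exponentially small excess distortion probability at rate $R+O(\frac{\log n}n)$.

## IV. Quadratic Source Coding on Finite Sets

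We now show that no entry of (2) can be omitted.

**Theorem 6.** *For every integer $k\ge2$, there are a finite set $\mathcal X=\hat{\mathcal X}$ of unit vectors in a Euclidean space and a distribution $P$ on it with the following property. Under squared Euclidean distortion at level $D=\frac12$, the assumptions of Section II hold and $P$ has order $k$.*

By Theorem 1, the alphabet must grow with $k$. The proof uses the criterion below. In it, $e^{h(\lambda)+\lambda D}$ is the magnitude of the matrix $(e^{-\lambda d(x,y)})$ in the sense of Leinster [16].

**Lemma 7.** *Let $\hat{\mathcal X}=\mathcal X$, $m\ge2$ and $D>0$. Let $d$ be symmetric and zero exactly on the diagonal. Suppose that, for $\lambda$ near some $\lambda^*>0$, there is an analytic family of fully supported distributions $\pi_\lambda$ with*
$$\mathbb E_{\pi_\lambda}e^{\lambda\eta(X,y)}=e^{-h(\lambda)}\qquad\text{for all }y.\tag{15}$$
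*Suppose also that $h(\lambda^*+t)=h(\lambda^*)+c_0t^k+O(t^{k+1})$ with $c_0>0$ and $k\ge2$. Then $P=\pi_{\lambda^*}$ satisfies $D<D_{\max}$ and has order $k$.*

*Proof.* By symmetry, $W(y|x):=P(y)e^{h(\lambda^*)+\lambda^*\eta(x,y)}$ is a channel with output distribution $P$. Differentiate the identity
$$\sum_{x,y}\pi_\lambda(x)P(y)e^{\lambda\eta(x,y)}=e^{-h(\lambda)}$$
at $\lambda^*$. Since $h'(\lambda^*)=0$ and the derivative of $\pi_\lambda$ sums to zero, $W$ has mean distortion $D$. Hence $I(P,W)=h(\lambda^*)=g(\lambda^*,P)$, and $W$ is optimal by (3). Its rows differ from $P$, so $R>0$ and $D<D_{\max}$. Thus (D2) holds with $j\equiv R$.

By (3), $R(\pi_\lambda,D)\ge h(\lambda)$. Since $\|\pi_{\lambda^*+t}-P\|=O(t)$, this gives $\rho(r)\ge cr^k$.

In the other direction, averaging over $y\sim\pi_\lambda$ gives $g(\lambda,p)\le h(\lambda)$ for every $p$. If $R(Q,D)\ge R$, then (7) shows that a maximizing $\lambda$ in (3) satisfies $|\lambda-\lambda^*|\le C\|Q-P\|$. Hence $\rho(r)\le Cr^k$. ∎

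*Proof of Theorem 6.* For $i=0,\dots,k-1$, let
$$\theta_i:=\frac\pi k\Big(i+\frac16\Big),\qquad\beta_i^0:=\cot^2\theta_i.$$
No sum $\theta_i+\theta_l$ is a multiple of $\pi$, so the numbers $\cos^2\theta_i$ are distinct and lie in $(0,1)$. For large $T$ and $\beta$ near $\beta^0$, put
$$N_i:=\Big\lceil\frac{e^T}{\sin^2\theta_i}\Big\rceil,\qquad d_i:=\frac1T\log\frac{N_i-1}{\beta_i}.$$
Note that $d_i\to1$ as $T\to\infty$.

The alphabet consists of $k$ clusters, the $i$-th of size $N_i$. A point $x$ of cluster $i$ is the vector $\sqrt{d_i/2}\;\mathbf e_x+\sqrt{1-d_i/2}\;\mathbf f_i$, where all the $\mathbf e_x$ and $\mathbf f_i$ are orthonormal. The squared distance between distinct points is $d_i$ within cluster $i$ and $2$ across clusters.

For $\lambda=T+t$, give each point of cluster $i$ the weight
$$w_i:=\big(1+\beta_ie^{-td_i}-N_ie^{-2\lambda}\big)^{-1},\qquad\text{and put}\quad Z:=\sum_iN_iw_i.$$
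The weights are positive for large $T$ and small $t$. For $y$ in cluster $i$,
$$\sum_xw(x)e^{-\lambda d(x,y)}=w_i\big(1+\beta_ie^{-td_i}\big)+(Z-N_iw_i)e^{-2\lambda}=1+Ze^{-2\lambda}.$$
So $\pi_\lambda=w/Z$ satisfies (15). With $D=\frac12$, as $T\to\infty$,
$$H_T(t,\beta):=e^{h(T+t)-T/2}=\frac{e^{-T-t/2}Z}{1+Ze^{-2\lambda}}\ \longrightarrow\ H(t,\beta):=\sum_i\frac{e^{-t/2}}{\sin^2\theta_i\,(1+\beta_ie^{-t})}.$$
The convergence is uniform on a complex neighborhood of $(0,\beta^0)$, so all derivatives converge as well.

We evaluate $H(t,\beta^0)$ by the Poisson kernel identity that underlies the classical rational approximations of the square root. With $z=\tanh(t/4)$,
$$\frac{e^{-t/2}}{\sin^2\theta+e^{-t}\cos^2\theta}=1+2\sum_{l\ge1}z^l\cos2l\theta.$$
Summing over the $\theta_i$ removes every $l$ not divisible by $k$. Since $\cos2k\theta_i=\frac12$,
$$H(t,\beta^0)=k\big(1+(t/4)^k+O(t^{k+1})\big).\tag{16}$$

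It remains to keep this contact exact at finite $T$. Consider the map
$$\Phi(\beta):=\big(\partial_t^lH(0,\beta)\big)_{l=0}^{k-1}.$$
Up to a nonzero constant, $\partial H/\partial\beta_i$ equals $e^{-3t/2}(\xi+1/\beta_i)^{-2}$, where $\xi=e^{-t}$. Removing the common factor $e^{-3t/2}$ and changing the variable from $t$ to $\xi$ both act invertibly on the derivatives of orders $0,\dots,k-1$. At $\xi=1$ and $\beta=\beta^0$, the $l$-th derivative of $(\xi+1/\beta_i)^{-2}$ is
$$(-1)^l(l+1)!\,(\cos^2\theta_i)^{l+2}.$$
This is a scaled Vandermonde matrix with distinct nodes. Hence the Jacobian of $\Phi$ at $\beta^0$ is invertible.

The corresponding maps $\Phi_T$ converge to $\Phi$ in $C^1$. By the inverse function theorem, for large $T$ there are real $\beta^T\to\beta^0$ with $\Phi_T(\beta^T)=\Phi(\beta^0)=(k,0,\dots,0)$. By (16), also $\partial_t^kH_T(0,\beta^T)>0$ for large $T$. Lemma 7 applies with $\lambda^*=T$. ∎

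Five letters suffice for order two, at a different distortion level. Take four points at mutual distortion $1$ and a fifth at distortion $B$ from each. The same choice of weights shows that, as $B\to\infty$,
$$h(\lambda)+\lambda D\longrightarrow\log\Big(1+\frac4{1+3e^{-\lambda}}\Big)$$
together with its derivatives. The limit is increasing, and its second derivative is positive when $e^{-2\lambda}>5/9$. So Lemma 7 applies with $k=2$ for $\lambda^*=\frac14$, large $B$, and the level $D$ that makes $h'(\lambda^*)=0$.

## V. Conclusion

For a DMS under the assumptions of Section II that does not locally maximize the rate-distortion function, the possible MD speeds are exactly $n\epsilon_n^{2/k}$ for $k=1,2,\dots$. The MD law requires a logarithmic restriction on $\epsilon_n$ exactly when $k\ge3$.

Three questions remain. (i) For $k\ge3$, Theorem 3 only places the coefficient of $\log L$ between $\frac12$ and $\frac{m+1}2$. What is its value? (ii) What is the largest order possible on $m$ letters? (iii) Is there a similar integrality theorem for coding with side information?

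## Appendix A: Proof of Lemma 4

We use the following observation twice. Let $\Pi_t$, for small $t>0$, be uniformly bounded polytopes defined by a fixed number of linear constraints whose coefficients are meromorphic at $0$. Suppose that $\Pi_t$ is nonempty for arbitrarily small $t$. *Then, for all small $t>0$, $\Pi_t$ is the convex hull of finitely many points that are analytic at $t=0$.*

Indeed, the determinant of a square subsystem is either identically zero or nonzero for all small $t>0$. In the latter case, its solution is meromorphic by Cramer's rule. Each remaining constraint holds at this solution either for all small $t>0$ or for none. The feasible solutions include all vertices, and they have no poles because they are bounded.

**The exponent.** Call a sign $\omega$ *active* if there are pairs $(t,p)$ with $t>0$, $\sigma(\omega t,p)>0$ and $p$ arbitrarily close to $P$. By (9), $t\to0$ along such pairs, and at least one sign is active. Fix an active sign and apply the observation to
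$$\Pi_t:=\{(p,s,r):p\text{ is a distribution},\ 0\le s\le\sigma(\omega t,p),\ \|p-P\|_\infty\le r\le1\}.$$
This gives analytic points $z_i=(p_i,s_i,r_i)$. Write $\operatorname{ord}$ for the order of vanishing at $t=0$.

By (9), $r_i\ge ct$, so $\operatorname{ord}r_i\in\{0,1\}$. Since $\omega$ is active, some $s_i$ is not identically zero, and some index $l$ has $\operatorname{ord}r_l=1$. Define the integer
$$k_\omega:=1+\min_i\operatorname{ord}(s_i/r_i).$$
By (9), $s_i\le Ctr_i$, so $k_\omega\ge2$.

The Cramer numerator of $s_i$ is a determinant of size $m+2$. It is therefore a linear combination of at most $(m+2)!$ exponentials in $t$. By the Vandermonde determinant, a nonzero combination of this kind vanishes to order less than $(m+2)!$. Hence $k_\omega\le(m+2)!$.

The inequality $s\le Ct^{k_\omega-1}r$ holds at every $z_i$, and so on all of $\Pi_t$. Consequently, for all $p$ and all small $t>0$,
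$$\sigma(\omega t,p)\le Ct^{k_\omega-1}\|p-P\|.\tag{17}$$

We next show that $\Pi_t$ contains a point with
$$r=O(t),\qquad s\ge ct^{k_\omega}.\tag{18}$$
Let $i$ attain the minimum defining $k_\omega$. If $\operatorname{ord}r_i=1$, take $z_i$. If $\operatorname{ord}r_i=0$, take $(1-t)z_l+tz_i$.

**The constant.** Let $k$ be the least $k_\omega$ over the active signs. By (9) and (17), a sign with $k_\omega>k$ contributes only $O(r^{k+1})$ to $\gamma(r)$. For a sign with $k_\omega=k$ and a large constant $A$, consider
$$\Pi_t':=\Big\{(v,\tau):\sum_xv(x)=0,\ \|v\|_\infty\le A,\ 0\le\tau\le t^{-k}\sigma(\omega t,P+tv)\Big\}.$$
These polytopes are uniformly bounded by (17) and nonempty by (18). By (9), $\|v\|\ge c$ on them. By the observation, they converge as $t\downarrow0$ to a polytope $\Pi_0'$. Put
$$b_\omega:=\max_{(v,\tau)\in\Pi_0'}\frac\tau{\|v\|^k}.$$

By (18), $b_\omega\ge b_0$ for some $b_0>0$ that does not depend on the large constant $A$. By (17), pairs with $\|p-P\|_\infty>At$ satisfy $\sigma(\omega t,p)\le CA^{1-k}\|p-P\|^k$. Fix $A$ so large that $CA^{1-k}\le b_0$. Using (9), we obtain, uniformly over $t>0$,
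$$\sigma(\omega t,p)\le(b_\omega+o(1))\|p-P\|^k\qquad(p\to P).$$

Among the signs with $k_\omega=k$, choose one with the largest $b_\omega$, and call this value $b$. Then $\gamma(r)\le(b+o(1))r^k$.

A maximizer in $\Pi_0'$ is a convex combination of the limits of the analytic points that span $\Pi_t'$. The same combination gives an analytic curve $(v(t),\tau(t))\in\Pi_t'$. Set $p_t:=P+tv(t)$ and $s(t):=t^k\tau(t)$. Then $\sigma(\omega t,p_t)\ge s(t)$. This gives both (10) and $\gamma(r)\ge(b-o(1))r^k$. ∎

## Appendix B: Proof of Lemma 5

Let $y^n$ attain the maximum, and let $q_n$ be its type. It suffices to prove the bound along every subsequence on which $q_n$ converges, say to $q$. For a distribution $q'$ on $\hat{\mathcal X}$, define
$$\Lambda_{q'}(t,\theta):=R+s(t)+\sum_yq'(y)\log\mathbb E_{p_t}e^{(\lambda^*+\omega\theta)\eta(X,y)}.$$
By (10),
$$\Lambda_{q'}(t,t)\le0\qquad\text{for all }q'\text{ and all small }t\ge0.\tag{19}$$
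By (14), the integrand in the lemma is at most
$$Cn^{-1/2}\exp\{n\Lambda_{q_n}(t,\theta)\}\qquad\text{for every }|\theta|\le\lambda^*/2.\tag{20}$$

We first remove two cases in which the integral is exponentially small.

If $\Lambda_q(0,\theta)<0$ for some $|\theta|\le\lambda^*/2$, this follows from (20) and continuity. In view of (19), we may therefore assume that $\Lambda_q(0,0)=\partial_\theta\Lambda_q(0,0)=0$.

Next, let
$$\mu(x,y):=q(y)\,\frac{P(x)e^{\lambda^*\eta(x,y)}}{\mathbb E_Pe^{\lambda^*\eta(X,y)}}.$$
Draw independent $X_i$ with laws proportional to $p_t(x)e^{(\lambda^*+\omega t)\eta(x,y_i)}$. By (19) and a change of measure, the integrand is at most $\Pr(X^n\in\mathcal T_n)$. The expected type of $X^n$ tends to the marginal $\mu_X$, uniformly for $t\le\delta_n$. If $\mu_X\ne P$, Hoeffding's inequality makes this probability exponentially small. We may therefore assume that $\mu_X=P$.

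Since $k\ge3$, we have $s'(0)=s''(0)=0$. Write $\psi=v/P$. Using $\mu_X=P$, the derivatives of $\Lambda_q$ at the origin are
$$\partial_t\Lambda_q=\sum_xv(x)=0,$$
$$\partial_t^2\Lambda_q=\sum_x\ddot p_0(x)-\mathbb E_\mu\big[\mathbb E_\mu[\psi(X)|Y]^2\big]\le0,$$
$$\partial_\theta^2\Lambda_q=\mathbb E_\mu\big[\mathrm{Var}_\mu(\eta(X,Y)|Y)\big]>0.$$
The second line uses $\sum_x\ddot p_0(x)=0$. For the third, $\partial_\theta\Lambda_q=0$ means that $\mathbb E_\mu d=D<D_{\max}$, so some column in the support of $q$ is nonconstant.

Let $\mathcal H$ be the Hessian quadratic form of $\Lambda_q$ at the origin. We have just shown that $\mathcal H(1,0)\le0$. The value and gradient of $\Lambda_q$ vanish there, so (19) gives $\mathcal H(1,1)\le0$. The function $\alpha\mapsto\mathcal H(1,\alpha)$ is strictly convex, and hence
$$\mathcal H(1,\tfrac12)<0.$$

By continuity, there are $t_1,c>0$ with the following property. For all large $n$ and all $|z|\le t_1$, the function $t\mapsto\Lambda_{q_n}(t,t/2+z)$ has second derivative at most $-2c$ on $[0,t_1]$. Put
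$$f_n(t):=\min_{|z|\le t_1}\Lambda_{q_n}(t,t/2+z).$$
Then $f_n(t)+ct^2$ is concave, being a minimum of concave functions. Taking $z=t/2$ and using (19) shows that $f_n\le0$. If $t_n^*$ maximizes $f_n$ on $[0,t_1]$, strong concavity gives $f_n(t)\le-c(t-t_n^*)^2$. By (20), the integral in the lemma is at most
$$Cn^{-1/2}\int_{\mathbb R}e^{-cn(t-t_n^*)^2}\,dt=O(1/n).\qquad∎$$
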